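# Worst-case linear matrix factorization is NP-hard at width two

Claude

*Autonomous unpublished manuscript*

## Abstract

A *linear matrix* is a matrix of affine forms. Kayal, Nair and Saha gave a randomized polynomial time algorithm that factors a *pure* product of $d$ linear $w\times w$ matrices over a finite field of large characteristic. Purity asks for full-rank factors, pairwise coprime determinants, and a third condition on partial products. We show that the third condition cannot be dropped unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Given all the coefficients of a $2\times2$ matrix of degree-$d$ forms in six variables, it is NP-hard to tell whether it is a product of $d$ full-rank linear matrices with pairwise coprime determinants, or not a product of any number of linear $2\times 2$ matrices. Under the randomized exponential time hypothesis there is no $2^{o(d)}$ time algorithm for this, and we give a matching upper bound over finite fields.

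Without the full-rank promise, deciding whether there is a factorization of length $d$ is NP-hard in *two* variables, for every fixed $w\ge2$. For every fixed $w\geq4$, it is also NP-hard to decide whether a degree-$d$ form in $4w^2$ variables, given by all its coefficients, has an algebraic branching program of width $w$ and length $d$. The hardness results hold in characteristic zero and in characteristic greater than $20d^2$.

## 1 Introduction

### 1.1 Motivation and an overview

**Linear matrix factorization.** A polynomial that is a product of affine forms can be factored in randomized polynomial time [KT90]. Kayal, Nair and Saha [KNS18] studied the same task for matrices, as the main step in reconstructing algebraic branching programs (ABPs). They call a product $X_1\cdots X_d$ of linear $w\times w$ matrices in $n$ variables *pure* if it has three properties.

- **(P1)** Each $X_i$ is *full-rank*, meaning that its $w^2$ entries are linearly independent.
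- **(P2)** The determinants of the $X_i$ are pairwise coprime.
- **(P3)** For $i<j$, the entries of $X_{i+1}\cdots X_j$ remain linearly independent modulo the first row and column of $X_i$.

Over $\mathbb F_q$ of characteristic at least $(wdn)^7$, with $n\ge 2w^2$, they factor a pure product in randomized time $(wdn\log q)^{O(1)}$. From this they obtain an algorithm that reconstructs random ABPs with $n\ge4w^2$, in polynomial time when $w$ is constant.

**How much purity is needed?** Properties (P1) and (P2) already give a great deal. As [KNS18] show, the irreducible factors of the determinant reveal every $X_i$, up to transposition and multiplication by constant matrices. Property (P3) is used only to put these pieces together. The authors give an example in which factorization is not unique without (P3), and they suggest that the property might be weakened substantially. Non-uniqueness does not rule out an efficient algorithm, so one may ask whether (P1) and (P2) suffice.

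**Our contribution.** We show that putting the pieces together is NP-hard, even for $w=2$. In all our results the width and the number of variables are constants, and the input is the full list of coefficients. The hardness therefore owes nothing to blackbox access. It comes entirely from choosing the order of the factors.

**Comparison with previous work.** It is observed in [KNS18], using [BC92], that worst-case factorization at width three is as hard as formula reconstruction. That argument does not give full-rank factors. It also does not extend to width two, where ABPs are not universal [AW16], although products of triangular $2\times2$ matrices can simulate depth three circuits up to a product of affine forms [SSS09].

Related NP-hardness results concern tensor rank [Hås90], and order finding and equivalence testing for read-once oblivious ABPs [BDGT24, RS25]. In these results the number of variables grows.

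Arvind and Joglekar give efficient algorithms for factoring matrices of noncommutative polynomials into irreducible matrices over finite fields [AJ22]. They also show that a $4\times4$ noncommutative factoring problem over $\mathbb Q$ is as hard as factoring squarefree integers [AJ23].

The closest algebraic literature is on quaternionic polynomials, which are $2\times2$ polynomial matrices after a field extension. It studies the existence and non-uniqueness of linear factorizations [LS21], including algorithms that try orderings of the factors of the determinant [SS20]. We know of no earlier NP-hardness result for linear matrix factorization with $w$ and $n$ both fixed.

### 1.2 The problems

A $(w,d,n)$-ABP is a product $X_1\cdots X_d$ of linear matrices in $n$ variables, where $X_1$ is $1\times w$, $X_d$ is $w\times1$, and the others are $w\times w$. In both problems below, $w$ and $n$ are fixed, and a polynomial is given by the list of all its coefficients up to degree $d$.

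**Problem 1** (*Worst-case matrix factorization*). Given a $w\times w$ polynomial matrix of degree $d$, decide whether it is a product of $d$ linear $w\times w$ matrices.

**Problem 2** (*Worst-case ABP recognition*). Given a form of degree $d$, decide whether a $(w,d,n)$-ABP computes it.

We reduce from HamPath: given a digraph $\mathcal G$ and a vertex $v_1$, decide whether $\mathcal G$ has a Hamiltonian path starting at $v_1$. We write $|\mathcal G|$ for the number of vertices plus the number of arcs.

### 1.3 Our results

Call a field *$d$-large* if its characteristic is zero or greater than $20d^2$. In each theorem, the output has integer coefficients and degree $d=O(|\mathcal G|)$, and it is computed deterministically in polynomial time.

**Theorem 1** (Two variables). *Fix $w\ge2$. From an instance $\mathcal G$ of HamPath one can compute a $w\times w$ matrix $F$ of degree $d$ in two variables, such that over every $d$-large field:*

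1. *$\det F$ is a product of $wd$ pairwise non-proportional polynomials of degree one;*
2. *$F$ is a product of $d$ linear $w\times w$ matrices if and only if $\mathcal G$ is a yes-instance.*

**Remark:** Width one is polynomial factoring. In one variable, a monic complex matrix polynomial with squarefree determinant always splits into linear factors [GLR82, Chapter 3]. So hardness appears at the first values of $w$ and $n$ beyond these two classical cases.

**Theorem 2** (Full-rank factors). *From an instance $\mathcal G$ of HamPath one can compute a $2\times2$ matrix $F$ of degree-$d$ forms in six variables, such that over every $d$-large field:*

1. *if $\mathcal G$ is a yes-instance, then $F$ is a product of $d$ linear $2\times2$ matrices satisfying (P1) and (P2);*
2. *otherwise, $F$ is not a product of any number of linear $2\times2$ matrices.*

**Corollary 1.1.** *Let $w=2$ and $n=8$. Consider products satisfying (P1) and (P2) over prime fields $\mathbb F_p$ with $p\ge(wdn)^7$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized algorithm factors all of them in time $(d\log p)^{O(1)}$. Under the randomized exponential time hypothesis, none does so in time $2^{o(d)}(\log p)^{O(1)}$. This holds even if the algorithm may output any number of linear $2\times2$ factors over an explicitly given extension field.*

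*Proof.* Find a prime $p$ between $(16d)^7$ and $2(16d)^7$ by trial division. Reduce the matrix of Theorem 2 modulo $p$ and add two unused variables. Run the algorithm within its time bound, and check its output by multiplying it out. On a no-instance every output fails the check, since extensions of $\mathbb F_p$ are $d$-large and unused variables can be set to zero. This decides HamPath, and Fact 1 below applies. □

The exponential bound is tight.

**Proposition 1.1.** *Fix $w\ge 2$ and $n$. Given the coefficients of a length-$d$ product over $\mathbb F_q$ satisfying (P1) and (P2), one can factor it in randomized time $2^d(d\log q)^{O(1)}$.*

The last theorem concerns a single polynomial.

**Theorem 3** (ABPs of fixed width). *Fix $w\ge4$ and $n=4w^2$. From an instance $\mathcal G$ of HamPath one can compute a form $f$ of degree $d$ in $n$ variables, such that over every $d$-large field, $f$ has a $(w,d,n)$-ABP if and only if $\mathcal G$ is a yes-instance.*

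**Remarks:**

1. For these $w$ and $n$, the average-case reconstruction algorithm of [KNS18] runs in polynomial time. Theorem 3 rules out a worst-case version unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
2. Over $\mathbb F_p$, with $p$ part of the input, Problems 1 and 2 are in NP. They are therefore NP-complete for the parameters in Theorems 1 and 3.
3. In Corollary 1.1 the field has to grow with $d$. If $w$, $n$ and a finite field are fixed, then (P1) and (P2) bound $d$.

### 1.4 Reductions and their analysis

The proofs have four stages.

1. *From paths to tokens (Section 3.1).* We encode HamPath as a game with nine tokens on the integers. A move replaces two tokens by two others with the same sum. Each move on a given list must be played exactly once. This is a special kind of Petri net.

2. *From tokens to a matrix (Sections 3.2–3.4).* Three points of the curve $y=x^3$ are collinear when their $x$-coordinates sum to zero. This classical fact is also used in 3SUM reductions [GO95]. It turns a move into two lines that meet on the curve, and a position of the nine tokens into a cubic form. The resulting triangular matrices have a telescoping product, which can be written down without knowing the order of the moves. We then show that every linear left factor comes from a legal move.

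3. *Making the factors full-rank (Section 4).* We substitute a cross product $\mathbf r\times\mathbf s$ for the three homogeneous coordinates. Each triangular factor splits into two full-rank matrices. The $\mathsf{SL}_2$ symmetry of the cross product shows that a no-instance does not acquire a factorization.

4. *From a matrix to a polynomial (Section 5).* We pad the matrix and multiply it by generic layers. This gives a polynomial whose corner spaces, in the sense of [KNS18], are unique.

### 1.5 Few questions

(a) Does Theorem 2 have an analogue for each fixed $w\ge3$? Our proof uses the fact that the adjugate of a linear $2\times2$ matrix is linear.

(b) Does Theorem 3 hold for $w=2$ and $w=3$?

(c) Can (P2) be dropped if (P1) and (P3) are kept?

## 2 Preliminaries

### 2.1 Notations

A linear matrix is *homogeneous* if its entries are linear forms. We write $F\oplus H$ for a block diagonal matrix and $\operatorname{adj}F$ for the adjugate. Sums and differences of multisets count multiplicities.

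In Sections 3–5, $d$ is the number of moves in a token system, and $\mathbb F$ is a $d$-large field. The outputs in Theorems 1, 2 and 3 will have degrees $d$, $2d$ and $d+4$. Hence the fields allowed in those theorems are all $d$-large.

### 2.2 A few useful facts

**Fact 1** ([IPZ01]; see [CFK+15, Chapter 14]). *HamPath is NP-complete. Under the randomized exponential time hypothesis, it has no randomized algorithm running in time $2^{o(|\mathcal G|)}$.*

**Fact 2** ([Die49], [Ger58]). *Over an algebraically closed field, a linear space of singular $k\times k$ matrices has codimension at least $k$. A linear space of nilpotent $k\times k$ matrices has codimension at least $k(k+1)/2$.*

**Claim 2.1.** *Let $PG=P'G'$, where all four are nonsingular polynomial matrices. If $\det P$ and $\det G'$ are coprime, then $P^{-1}P'$ is a polynomial matrix.*

*Proof.* The denominators in $P^{-1}P'=G(G')^{-1}$ divide both determinants. □

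**Claim 2.2.** *Let $Y$ be a homogeneous linear $2\times2$ matrix whose determinant is a nonzero product of two linear forms. There are a linear factor $\ell$ of $\det Y$ and a nonzero constant row vector $\lambda$ with $\lambda Y\equiv0\pmod\ell$.*

*Proof.* Let $\ell_1$ be a linear factor of $\det Y$. Modulo $\ell_1$ we have $Y_{11}Y_{22}=Y_{12}Y_{21}$. By unique factorization, either the rows or the columns of $Y$ are linearly dependent over $\mathbb F$ modulo $\ell_1$. In the first case we are done.

In the second case, $Y\mu=\ell_1\mu'$ for constant columns $\mu\ne0$ and $\mu'$. Choose $\lambda\neq0$ with $\lambda\mu'=0$. Then $\lambda Y\mu=0$, so both entries of the nonzero row $\lambda Y$ are multiples of one linear form $\ell$. This form divides $\det Y$. □

## 3 Hardness in two variables: Proof of Theorem 1

**Definition 3.1** (*Token system*). A token system consists of two multisets $T_{\rm start},T_{\rm end}$ and $d$ *moves*. Each multiset contains nine integers with sum zero. Move $i$ consists of two disjoint two-element sets of integers, $\mathrm{in}(i)$ and $\mathrm{out}(i)$, with the same sum. The negative of this sum is the *key* $k_i$ of the move. A *place* is an element of $T_{\rm start}$ or of some $\mathrm{in}(i)$ or $\mathrm{out}(i)$. We require:

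- **(a)** $T_{\rm start}+\sum_i\mathrm{out}(i)=T_{\rm end}+\sum_i\mathrm{in}(i)$ as multisets;
- **(b)** the keys are distinct, and no key is a place;
- **(c)** all places and keys have absolute value at most $10d^2$.

Move $i$ is *legal* at a multiset $T$ if $\mathrm{in}(i)\subseteq T$. Playing it gives $T-\mathrm{in}(i)+\mathrm{out}(i)$. The system is *solvable* if some sequence of legal moves from $T_{\rm start}$ uses every move exactly once.

By (c), distinct integers among the places and keys remain distinct in $\mathbb F$.

### 3.1 From Hamiltonian paths to token systems

**Lemma 3.1.** *From $\mathcal G$ one can compute, in polynomial time, a token system with $O(|\mathcal G|)$ moves that is solvable if and only if $\mathcal G$ is a yes-instance.*

Add a loop at every vertex of $\mathcal G$, so that each vertex has an incoming and an outgoing arc. Let $\nu$ be the number of vertices and $m$ the number of arcs. We may assume $\nu\ge w\ge2$, by prepending a path to $v_1$ if necessary. The construction has three steps.

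**Step 1: An Eulerian graph.** Define a directed multigraph $\mathcal H$ with three nodes $e^-,e^+,e^0$ for every arc $e$ of $\mathcal G$. Its edges are as follows.

- For each arc $e$, there is a *triangle* $e^-\to e^+\to e^0\to e^-$. The edge $e^+\to e^0$ is *locked*.
- For each vertex $v$, there is a *cycle* that first visits the nodes $e^+$ of all arcs entering $v$, and then the nodes $e^-$ of all arcs leaving $v$. Its edge from the last plus node to the first minus node is *marked*. Its edge from the last minus node to the first plus node is *locked*.
- One more *cycle* passes through all the nodes $e^0$.

Every node lies on one triangle and on one of these cycles, so there are $6m$ edges. Let $o$ be the tail of the marked edge of $v_1$.

**Claim 3.1.** *$\mathcal G$ is a yes-instance if and only if $\mathcal H$ has an Euler circuit from $o$ in which all marked edges precede all locked edges.*

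*Proof.* Given a Hamiltonian path, start by crossing the marked edge of $v_1$. For each successive arc $e$ of the path, follow the current cycle to $e^-$, go to $e^+$, and follow the new cycle across its marked edge. This trail uses all marked edges, no locked edge, and no edge incident to a node $e^0$.

The edges incident to the nodes $e^0$ connect all of $\mathcal H$, ignoring directions. So the unused edges form a connected graph, which is balanced except at the two ends of the trail. By Euler's theorem they form a trail from its last node back to $o$.

Conversely, consider such a circuit up to its last marked edge. This part uses no locked edge, so it never reaches a node $e^0$. It begins with the marked edge of $v_1$, since the other edge leaving $o$ is locked. After the marked edge of a vertex $v$, it can only advance through minus nodes of that cycle and then take some edge $e^-\to e^+$ with $e$ leaving $v$. From there it is forced to the marked edge of the head of $e$. The order of the marked edges is therefore a Hamiltonian path from $v_1$. □

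**Step 2: Four registers.** We use four registers with disjoint sets of values:

- a *position*, whose values are the nodes of $\mathcal H$;
- a *flag*, with values idle and busy;
- a *counter*, with values $\kappa_0,\dots,\kappa_\nu$;
- a register with the single value $*$.

The initial values are $o,\ \mathrm{idle},\ \kappa_0,\ *$. An instruction $(\alpha,\beta)\to(\alpha',\beta')$ acts on two different registers. It can be executed when they hold $\alpha,\beta$, and it changes them to $\alpha',\beta'$.

Each edge $a\to b$ of $\mathcal H$ gives one instruction.

| Type of edge | Instruction |
|---|---|
| locked | $(a,\kappa_\nu)\to(b,\kappa_\nu)$ |
| unlocked triangle edge | $(a,*)\to(b,*)$ |
| marked | $(a,\mathrm{idle})\to(b,\mathrm{busy})$ |
| any other | $(a,\mathrm{idle})\to(b,\mathrm{idle})$ |

There are also $\nu$ counting instructions $(\mathrm{busy},\kappa_{j-1})\to(\mathrm{idle},\kappa_j)$, for $j=1,\dots,\nu$.

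**Claim 3.2.** *The instructions can be executed, each exactly once, if and only if $\mathcal G$ is a yes-instance.*

*Proof.* In such an execution, the position traces an Euler circuit from $o$. A locked edge must come after all $\nu$ counting instructions, and each of these needs its own earlier marked edge. So all marked edges precede all locked edges. Conversely, follow a circuit from Claim 3.1, and execute the next counting instruction immediately after each marked edge. □

**Observation 3.1.** *The left sides of the instructions are distinct, and so are the right sides.*

Indeed, each node has one triangle edge and one cycle edge leaving it, and likewise entering it. Cycle edges never use $*$. The only triangle edges that do not use $*$ are the locked edges $e^+\to e^0$. The cycle edges leaving $e^+$ or entering $e^0$ are not locked. Finally, the counting instructions involve no position and are distinguished by their counter values.

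**Step 3: Tokens.** For now, treat every register value as a formal variable. A register holding $\alpha$ is represented by two tokens, at $\alpha$ and $-\alpha$. Put
$$T_{\rm start}=\{0,\ \pm o,\ \pm\mathrm{idle},\ \pm\kappa_0,\ \pm *\},$$
and obtain $T_{\rm end}$ by replacing $\pm\kappa_0$ with $\pm\kappa_\nu$. For each instruction $(\alpha,\beta)\to(\alpha',\beta')$, introduce a new variable $\xi$ and four moves.

| | in | out | key |
|---|---|---|---|
| 1 | $\alpha,\ \ \beta$ | $\xi,\ \ \alpha+\beta-\xi$ | $-\alpha-\beta$ |
| 2 | $\xi,\ \ -\alpha$ | $\alpha',\ \ \xi-\alpha-\alpha'$ | $\alpha-\xi$ |
| 3 | $\alpha+\beta-\xi,\ \ -\beta$ | $\beta',\ \ \alpha-\beta'-\xi$ | $\xi-\alpha$ |
| 4 | $\xi-\alpha-\alpha',\ \ \alpha-\beta'-\xi$ | $-\alpha',\ \ -\beta'$ | $\alpha'+\beta'$ |

There are $d=4(6m+\nu)$ moves, and each preserves the sum. Together, the four moves replace $\pm\alpha,\pm\beta$ by $\pm\alpha',\pm\beta'$. Over all instructions, every value is read as often as it is written, except that $\kappa_0$ is read once more and $\kappa_\nu$ is written once more. This proves (a).

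The places are $0$, the forms $\pm\alpha$ for all register values $\alpha$, and four distinct forms involving $\xi$ for each instruction. The keys of moves 2 and 3 involve that instruction's $\xi$, and differ from each other and from its four places. The keys of moves 1 and 4 involve two register values and no $\xi$, so they are not places. They are all distinct, by their signs and Observation 3.1. Thus (b) holds formally, and in each move the sets in and out are disjoint.

There are $3m+\nu+4\le d/4$ register values, and hence fewer than $3d$ formal places and keys. Their pairwise differences are fewer than $5d^2$ nonzero linear forms. Assign integers from $\{0,\dots,5d^2\}$ to the variables, one at a time. Each difference excludes at most one value for the last of its variables to be assigned, so all differences can be kept nonzero. This preserves (b), and (c) follows by inspecting the table.

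*Proof of Lemma 3.1.* An execution of all the instructions gives a solution, by playing the four moves of each instruction consecutively.

Conversely, take a solution and order the instructions by the times of their first moves. Fix a register. Call a token *positive* if it is at $+\alpha$ for a value $\alpha$ of this register. Initially there is one positive token.

An instruction acting on the register removes one positive token in move 1, and creates one in move 2 or 3. The creation comes after the removal, because only move 1 supplies the places $\xi$ and $\alpha+\beta-\xi$. No other move affects positive tokens.

So the first instruction acting on the register removes the initial token. By induction, each later one removes the token created by its predecessor. Hence every instruction reads the value last written to each of its registers, and our ordering is a valid execution. Claim 3.2 completes the proof. □

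### 3.2 From token systems to matrices

Let
$$E=x^3-yz^2,\qquad \gamma(\tau)=(\tau,\tau^3,1).$$
The cubic $E$ is irreducible and vanishes on $\gamma$.

**Observation 3.2.** *A form in $\mathbb Z[x,y,z]$ that vanishes identically on $\gamma$ is divisible by $E$ over $\mathbb Z$.*

To see this, divide by $E$, which is monic in $x$. The monomials $x^iy^jz^l$ of the remainder have $i\le2$ and a fixed total degree. They restrict to distinct powers $\tau^{i+3j}$, so the remainder is zero.

Let $T$ be a multiset of $3k$ integers with sum zero, where $k\in\{1,3\}$. The polynomial $\prod_{t\in T}(\tau-t)$ has no term of degree $3k-1$. Replace each of its monomials $\tau^{i+3j}$, where $0\le i\le2$, by $x^iy^jz^{k-i-j}$. This gives an integer form $B_T$ of degree $k$ with
$$B_T(\gamma(\tau))=\prod_{t\in T}(\tau-t).\tag{1}$$

Associate two linear forms with move $i$:
$$a_i=B_{\mathrm{in}(i)+\{k_i\}},\qquad c_i=B_{\mathrm{out}(i)+\{k_i\}}.$$
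By (b), these $2d$ forms have different zero sets on $\gamma$. So they are pairwise non-proportional over $\mathbb F$.

A *state* is a pair $(T,I)$, where $T$ is reached from $T_{\rm start}$ by a legal sequence of distinct moves, and $I$ is the set of unused moves. Since $T$ consists of places,
$$B_T(\gamma(k_i))\ne0\quad\text{for every } i.\tag{2}$$
Put $A_I=\prod_{i\in I}a_i$ and $C_I=\prod_{i\in I}c_i$, and define
$$F_{T,I}=\begin{bmatrix}A_I&b\\0&C_I\end{bmatrix},\qquad b=\frac{A_IB_{T_{\rm end}}-C_IB_T}{E}.\tag{3}$$
By (a) and (1), the numerator vanishes on $\gamma$. So $F_{T,I}$ is a matrix of integer forms of degree $|I|$. It is the identity when $I$ is empty.

The output of the reduction is
$$F=F_{T_{\rm start},[d]}.$$
Its coefficients have $O(d\log d)$ bits and can be computed from (3) in polynomial time.

Suppose that $i\in I$ is legal at $T$ and leads to $T'$. By Observation 3.2 again, we can define a homogeneous linear matrix
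$$L_{T,i}=\begin{bmatrix}a_i&h_{T,i}\\0&c_i\end{bmatrix},\qquad h_{T,i}=\frac{a_iB_{T'}-c_iB_T}{E}.\tag{4}$$

**Claim 3.3.** *We have $F_{T,I}=L_{T,i}\,F_{T',I\setminus\{i\}}$. Moreover, $a_i,h_{T,i},c_i$ are linearly independent over $\mathbb F$.*

*Proof.* Let $I'=I\setminus\{i\}$. The upper right entry of the product, multiplied by $E$, is
$$a_i(A_{I'}B_{T_{\rm end}}-C_{I'}B_{T'})+(a_iB_{T'}-c_iB_T)C_{I'}=A_IB_{T_{\rm end}}-C_IB_T.$$
The other entries are immediate.

Suppose $h_{T,i}=\mu a_i+\mu'c_i$. Then $a_i(B_{T'}-\mu E)=c_i(B_T+\mu'E)$, so $a_i$ divides $B_T+\mu'E$. Evaluating at $\gamma(k_i)$ contradicts (2). □

### 3.3 Determining the first matrix

The next lemma is the main step. It makes no assumption about the shape of the left factor.

**Lemma 3.2.** *Let $(T,I)$ be a state. Suppose $F_{T,I}=YG$, where $Y$ is a homogeneous linear $2\times2$ matrix and $G$ is a polynomial matrix over $\mathbb F$. Then $Y=L_{T,i}D$ for some $i\in I$ that is legal at $T$ and some $D\in\mathsf{GL}(2,\mathbb F)$.*

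*Proof.* By (3),
$$Eb\equiv-C_IB_T\pmod{a_i}\qquad\text{for every } i\in I.\tag{5}$$
The determinant of $Y$ divides $A_IC_I$. So Claim 2.2 gives a constant row $(\lambda_1,\lambda_2)\ne0$ and a form $\ell\in\{a_i,c_i:i\in I\}$ with
$$\lambda_1A_I\equiv0,\qquad\lambda_1b+\lambda_2C_I\equiv0\pmod\ell.$$

*The matrix $Y$ can be made triangular.* Suppose $\ell=a_i$. Multiply the second congruence by $E$, use (5), and cancel $C_I$. This gives $\lambda_1B_T\equiv\lambda_2E\pmod{a_i}$. Evaluating at $\gamma(k_i)$ and using (2), we get $\lambda_1=0$. As $a_i$ does not divide $E$, also $\lambda_2=0$, a contradiction.

Hence $\ell=c_j$ for some $j\in I$, and the first congruence gives $\lambda_1=0$. The second row of $Y$ is thus $c_j$ times a nonzero constant row. After multiplying $Y$ on the right by an invertible constant matrix, and adjusting $G$, we have
$$Y=\begin{bmatrix}g&h\\0&c_j\end{bmatrix}.$$
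It follows that $G_{21}=0$, $G_{22}=C_I/c_j$ and $gG_{11}=A_I$. Scaling the first column of $Y$, we may take $g=a_i$ for some $i\in I$.

*The diagonal entries belong to one legal move.* The upper right entry of $YG$ gives $b\equiv hC_I/c_j\pmod{a_i}$. Together with (5), this yields
$$hE+c_jB_T\equiv0\pmod{a_i}.\tag{6}$$
Evaluate (6) at $\gamma(k_i)$. By (2), $c_j$ vanishes there, so $j=i$ by (b). Next evaluate at $\gamma(t)$ for $t\in\mathrm{in}(i)$. The form $c_i$ is nonzero there, so $B_T(\gamma(t))=0$, which means $t\in T$. Thus move $i$ is legal.

Finally, $h_{T,i}$ also satisfies (6). So $h-h_{T,i}$ is a constant multiple of $a_i$, and a column operation turns $Y$ into $L_{T,i}$. □

**Corollary 3.1.** *$F$ is a product of $d$ homogeneous linear $2\times2$ matrices over $\mathbb F$ if and only if $\mathcal G$ is a yes-instance.*

*Proof.* A solution of the token system gives a factorization by Claim 3.3. Conversely, apply Lemma 3.2 to the first factor, cancel $L_{T,i}$ using Claim 3.3, and absorb $D$ into the next factor. Repeating this produces a legal sequence of all $d$ moves. Now use Lemma 3.1. □

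### 3.4 Increasing the width

**Lemma 3.3.** *Let $H$ be a nonsingular matrix of degree-$d$ forms, possibly in more variables, with $\det H$ coprime to $\det F$. If $F\oplus H$ is a product of $d$ square homogeneous linear matrices, then so is $F$.*

*Proof.* Write $F\oplus H=Y_1\cdots Y_d=P_kG_k$, where $P_k=Y_1\cdots Y_k$. Let $\Pi=I_2\oplus0$ and $\Pi_k=P_k^{-1}\Pi P_k$. Then
$$\det F\cdot\Pi_k=G_k(\operatorname{adj}F\oplus0)P_k,\qquad \det H\cdot(I-\Pi_k)=G_k(0\oplus\operatorname{adj}H)P_k.$$
By coprimality, $\Pi_k$ is a polynomial matrix. It is homogeneous of degree zero, so it is a constant idempotent of rank two. Also $\Pi_0=\Pi_d=\Pi$.

Choose constant matrices $D_k$ with $\Pi_k=D_k\Pi D_k^{-1}$ and $D_0=D_d=I$. Since $\Pi_{k-1}Y_k=Y_k\Pi_k$, each $D_{k-1}^{-1}Y_kD_k$ commutes with $\Pi$ and is block diagonal. The upper blocks multiply to $F$. Any extra variables can be set to zero. □

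*Proof of Theorem 1.* Let $H$ be a diagonal matrix of size $w-2$ whose diagonal entries are products of $d$ forms each, using every $x-jz$ with $1\le j\le(w-2)d$ once. Since $d\ge w$, these forms are pairwise non-proportional over $\mathbb F$. None is proportional to an $a_i$ or $c_i$, because those have $y$-coefficient one.

Output $F\oplus H$ with $z=1$. Its factorizations into $d$ linear matrices correspond, by homogenization, to homogeneous factorizations of $F\oplus H$. The matrix $H$ is a product of $d$ diagonal linear matrices. The theorem follows from Lemma 3.3 and Corollary 3.1. □

## 4 Hardness with full-rank factors: Proof of Theorem 2

Let $\mathbf r=(r_1,r_2,r_3)$ and $\mathbf s=(s_1,s_2,s_3)$ be new variables. For a polynomial or matrix $g$ in $x,y,z$, write
$$\widehat g=g(\mathbf r\times\mathbf s).$$
This substitution is injective, because every vector over $\overline{\mathbb F}$ is a cross product. If $\ell$ is a nonzero linear form, then $\widehat\ell=\mathbf r^TW\mathbf s$ for a nonzero skew-symmetric $3\times3$ matrix $W$. So $\widehat\ell$ is a quadratic form of rank four, and it is irreducible.

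The output for Theorem 2 is $\widehat F$, where $F$ is the matrix of Section 3.2. It has degree $2d$. Its determinant is the product of the $2d$ pairwise coprime quadrics $\widehat{a_i}$ and $\widehat{c_i}$.

### 4.1 Splitting a triangular factor

**Lemma 4.1.** *Let $L=\begin{bmatrix}a&h\\0&c\end{bmatrix}$, where $a,h,c$ are independent linear forms in $x,y,z$. Then $\widehat L$ is a product of two full-rank linear matrices whose determinants are proportional to $\widehat a$ and $\widehat c$.*

*Proof.* We have the identity
$$\begin{bmatrix}s_2&-r_2\\-s_1&r_1\end{bmatrix}\begin{bmatrix}r_1&r_3\\s_1&s_3\end{bmatrix}=\begin{bmatrix}r_1s_2-r_2s_1&r_3s_2-r_2s_3\\0&r_1s_3-r_3s_1\end{bmatrix}.$$
Both factors are full-rank, and their determinants are the diagonal entries on the right. Up to order and sign, the three nonzero entries on the right are the coordinates of $\mathbf r\times\mathbf s$.

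For $D\in\mathsf{GL}(3,\mathbb F)$ we have $D\mathbf r\times D\mathbf s=\det(D)\,D^{-T}(\mathbf r\times\mathbf s)$. A suitable substitution $(\mathbf r,\mathbf s)\mapsto(D\mathbf r,D\mathbf s)$ therefore turns the right side into a nonzero scalar multiple of $\widehat L$. It remains to rescale one factor. □

For a yes-instance, apply Lemma 4.1 to each factor $L_{T,i}$ of $F$. Claim 3.3 supplies the required independence. This proves part 1 of Theorem 2.

### 4.2 Returning to three variables

For part 2 we may assume that $\mathbb F$ is algebraically closed. By Corollary 3.1, it suffices to prove the following.

**Lemma 4.2.** *If $\widehat F$ is a product of any number of linear $2\times2$ matrices, then $F$ is a product of $d$ homogeneous linear $2\times2$ matrices.*

*Proof.* *Reduction to $2d$ homogeneous factors.* The determinant of a factor $Y$ has degree at most two and divides $\det\widehat F$. So it is either a nonzero constant or proportional to one of the $2d$ quadrics. Exactly $2d$ factors are of the second kind.

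Write $Y=Y^{(0)}+Y^{(1)}$ for its constant and linear parts. For a factor of the first kind, $Y^{(0)}$ is invertible. For a factor of the second kind, $\det Y^{(1)}$ has rank four, so the entries of $Y^{(1)}$ are independent. The linear part of $\det Y$ is $\operatorname{tr}(\operatorname{adj}(Y^{(0)})\,Y^{(1)})$. It vanishes, so $Y^{(0)}=0$.

Now take the lowest-degree part of every factor. These parts are nonsingular, so their product is the lowest-degree part of $\widehat F$, which is $\widehat F$ itself. Absorbing the constant matrices gives
$$\widehat F=Y_1\cdots Y_{2d}$$
with homogeneous linear factors.

*Prefixes of even length are invariant.* Let $\sigma\in\mathsf{SL}(2,\mathbb F)$ act by
$$(\mathbf r,\mathbf s)\mapsto(\sigma_{11}\mathbf r+\sigma_{12}\mathbf s,\ \sigma_{21}\mathbf r+\sigma_{22}\mathbf s).$$
This fixes $\mathbf r\times\mathbf s$. Hence it fixes $\widehat F$ and every divisor of $\det\widehat F$.

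Let $P=Y_1\cdots Y_{2k}$. Both $P$ and $P\circ\sigma$ are left factors of $\widehat F$, and they have the same determinant. Since $\det\widehat F$ is squarefree, Claim 2.1 shows that
$$\rho(\sigma)=P^{-1}\cdot(P\circ\sigma)$$
is a polynomial matrix. It has degree zero and determinant one, so it lies in $\mathsf{SL}(2,\mathbb F)$. Moreover, $\rho(\sigma\sigma')=\rho(\sigma')\rho(\sigma)$.

Because $P$ has even degree, $\rho(-I)=I$. Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Then $\rho(J)^2=I$. As $\det\rho(J)=1$ and the characteristic is not two, $\rho(J)=\pm I$. The normal subgroup $\rho^{-1}(\{\pm I\})$ thus contains a noncentral element, and so it is all of $\mathsf{SL}(2,\mathbb F)$. This group has no nontrivial abelian quotient. Hence $\rho$ is trivial and $P$ is invariant.

*Descent.* It follows that each $Y_{2k-1}Y_{2k}$ is invariant. Invariance under diagonal $\sigma$ forces each of its entries to have the form $\mathbf r^TW\mathbf s$. Invariance under $J$ forces $W$ to be skew-symmetric. So $Y_{2k-1}Y_{2k}=\widehat{L_k}$ for a homogeneous linear matrix $L_k$ in $x,y,z$. By injectivity, $F=L_1\cdots L_d$. □

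## 5 Hardness of ABP recognition: Proof of Theorem 3

Let $w\ge4$, and let $F$ be as in Section 3.2. Take matrices of new, distinct variables: $Z$ of size $(w-2)\times(w-2)$, $U$ and $V$ of size $w\times w$, and columns $\mathbf u,\mathbf v$ of length $w$. Define
$$M=F\oplus Z^d,\qquad f=\mathbf u^T\,U\,M\,V\,\mathbf v.$$
The form $f$ has degree $d+4$ and uses $3w^2-2w+7\le4w^2$ variables. Unused variables can be set to zero in any ABP for $f$, so we ignore them. Since $w$ is fixed, $f$ can be expanded in polynomial time.

If $F=L_1\cdots L_d$, then $M=(L_1\oplus Z)\cdots(L_d\oplus Z)$, and $f$ has an ABP of width $w$ and length $d+4$. For the converse, we may assume that $\mathbb F$ is algebraically closed.

### 5.1 Uniqueness of the corner spaces

The following lemma plays the role of Lemma 4.1 of [KNS18], whose independence hypothesis fails for our polynomial.

**Lemma 5.1.** *If $f$ vanishes on a linear space $\Lambda$ of codimension at most $w$, then $\Lambda=\{\mathbf u=0\}$ or $\Lambda=\{\mathbf v=0\}$.*

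*Proof.* We use two elementary facts. A form that vanishes on an affine space vanishes on its space of directions. A linear space on which a quadratic form of rank $2k$ vanishes has codimension at least $k$.

*The variables of $M$ are unconstrained.* Project $\Lambda$ to the coordinates $(x,y,z,Z)$. Let $\Lambda'$ be the image and $\Lambda_1$ the kernel, viewed in the space with coordinates $(\mathbf u,U,V,\mathbf v)$. Their codimensions sum to at most $w$.

Suppose that $M$ vanishes on $\Lambda'$. The diagonal entries of $F$ are coprime, so the projection of $\Lambda'$ to $(x,y,z)$ has codimension at least two. Its projection to $Z$ consists of nilpotent matrices. By Fact 2, this has codimension at least $(w-2)(w-1)/2\ge w-1$. Then $\operatorname{codim}\Lambda'>w$, which is impossible.

Choose a point of $\Lambda'$ at which $M$ has a value $M_0\ne0$. The form $\mathbf u^TUM_0V\mathbf v$ vanishes on a translate of $\Lambda_1$, and hence on $\Lambda_1$. By linear changes of $U$ and $V$, we may take $M_0$ to be diagonal with first entry one. On the subspace where all columns of $U$ but the first are zero, the form is a product of two quadratic forms of rank $2w$. One of them vanishes on the intersection of this subspace with $\Lambda_1$. Hence $\operatorname{codim}\Lambda_1\ge w$. It follows that $\operatorname{codim}\Lambda_1=w$ and that $\Lambda'$ is the whole space. In particular, we can now choose $M_0$ invertible.

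*The matrices $U,V$ are unconstrained.* Project $\Lambda_1$ to $(U,V)$. Let the image $\Lambda''$ have codimension $k$. The kernel $\Lambda_0$ then has codimension $w-k$ in the $(\mathbf u,\mathbf v)$-space. For each $(U,V)\in\Lambda''$, the quadratic form $\mathbf u^TUM_0V\mathbf v$ vanishes on $\Lambda_0$. So $\operatorname{rank}(UM_0V)\le w-k$.

Suppose $k>0$. Then one of $U,V$ is singular throughout $\Lambda''$, and Fact 2 gives $k=w$. So $UM_0V=0$ on $\Lambda''$. Either one of $U,V$ is zero throughout, or both are singular throughout. These cases give $k\ge w^2$ and $k\ge2w$ respectively, both impossible. Thus $k=0$.

*Conclusion.* Every bilinear form in $\mathbf u,\mathbf v$ now vanishes on $\Lambda_0$. So $\Lambda_0$ is $\{\mathbf u=0\}$ or $\{\mathbf v=0\}$; suppose the first. Then $\Lambda$ is given by $\mathbf u=\lambda$, where $\lambda$ is a vector of linear forms in $x,y,z,Z,U,V$. The identity $\lambda^TUMV\mathbf v=0$ forces $\lambda=0$. The second case is symmetric. □

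### 5.2 Removing the generic layers

**Lemma 5.2.** *Let $W$ be a nonsingular $w\times w$ matrix of forms of degree $k\ge1$ whose entries have no common factor. Let $U$ be a $w\times w$ matrix of new variables. If $UW$ or $WU$ is a product of $k+1$ homogeneous linear $w\times w$ matrices, then $W$ is a product of $k$ such matrices.*

*Proof.* By transposition it suffices to treat $UW$. Since $\det U$ is irreducible of degree $w$, one factor $Y$ has determinant proportional to $\det U$. The other determinants do not involve $U$, so those factors stay nonsingular at $U=0$. The product vanishes at $U=0$, and therefore so does $Y$. Thus $Y=Y(U)$ depends only on $U$.

Let $P$ and $G$ be the products of the factors before and after $Y$, evaluated at $U=0$. Comparing the terms of degree one in $U$, and then setting $U=I$, gives
$$UW=P\,Y(U)\,G,\qquad W=P\,Y(I)\,G.$$
Hence $P^{-1}UP=Y(U)Y(I)^{-1}$ is constant whenever $U$ is constant. Taking $U$ to be a matrix unit shows that any entry of $P^{-1}$ times any entry of $P$ is constant. So $P$ is a polynomial times a constant matrix.

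This polynomial divides every entry of $W$, so it is constant. Thus $Y$ is the first factor, and $W=Y(I)G$ is the required product. □

*Proof of Theorem 3.* Suppose that an ABP $X_1\cdots X_{d+4}$ of width $w$ computes $f$. Taking top-degree parts, we may assume that its matrices are homogeneous.

The form $f$ vanishes where $X_1=0$, and where $X_{d+4}=0$. By Lemma 5.1, the entries of each of these two vectors span the same space as $\mathbf u$ or as $\mathbf v$. The two spans differ, since $f$ has degree one in each of $\mathbf u$ and $\mathbf v$. After transposing the ABP if necessary, and absorbing constant matrices, we have $X_1=\mathbf u^T$ and $X_{d+4}=\mathbf v$.

Comparing the terms of total degree two in $\mathbf u,\mathbf v$ gives
$$UMV=(X_2\cdots X_{d+3})\big|_{\mathbf u=\mathbf v=0}.$$
The entries of $MV$ have no common factor. Indeed, a common factor of its second row divides $C_{[d]}$, while its last row is nonzero and does not involve $x,y,z$. Consequently the entries of $M$ have no common factor either.

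Two applications of Lemma 5.2 show that $M$ is a product of $d$ homogeneous linear matrices. By Lemma 3.3, so is $F$. By Corollary 3.1, $\mathcal G$ is a yes-instance. □

## A Proof of Proposition 1.1

Homogenize the input $F$ to degree $d$. By (P1) and (P2), $\det F=g_1\cdots g_d$, where the $g_i$ are pairwise coprime irreducible forms of degree $w$. Since $n$ is fixed, they can be found in randomized polynomial time [Len85].

For $S\subseteq[d]$, put $g_S=\prod_{i\in S}g_i$. Call $S$ *feasible* if $F=P_SG$, where $P_S$ is a matrix of forms of degree $|S|$, its determinant is proportional to $g_S$, and $G$ is a polynomial matrix.

Let $\mathcal V_S$ be the space of columns $\mathbf c$ of degree-$|S|$ forms such that $g_S$ divides $\operatorname{adj}(F)\,\mathbf c$. It can be computed by linear algebra in polynomial time. We claim that if $S$ is feasible, then $\mathcal V_S$ is the $\mathbb F_q$-span of the columns of $P_S$.

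These columns lie in $\mathcal V_S$, because $\operatorname{adj}(F)P_S=\det(P_S)\operatorname{adj}(G)$. Conversely, let $\mathbf c\in\mathcal V_S$. The denominators of $P_S^{-1}\mathbf c=GF^{-1}\mathbf c$ divide both $g_S$ and $\det F/g_S$. So this vector is polynomial of degree zero, which proves the claim.

We can therefore test whether $S$ is feasible, and find a choice of $P_S$, by checking a basis of $\mathcal V_S$. Do this for all $2^d$ sets, taking $P_\emptyset=I$ and $P_{[d]}=F$. Then use graph search to find a chain of feasible sets
$$\emptyset=S_0\subset S_1\subset\dots\subset S_d=[d].$$
The promised factorization shows that such a chain exists. By Claim 2.1, each $P_{S_{k-1}}^{-1}P_{S_k}$ is a polynomial matrix, and it is homogeneous of degree one. These $d$ matrices multiply to $F$. □
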